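# Ellipsoids and Simplices: On-Line Learning of a Convex Body of Known Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine for which convex bodies $K$ an unknown translated and scaled copy of $K$ can be learned from few counterexamples over the grid $\{0,\ldots,n-1\}^d$. In the plane, $O(\log n)$ counterexamples suffice for every $K$. In dimension $d\ge3$ they suffice for ellipsoids and simplices, whereas every other convex body requires $\Omega(\sqrt n)$, and every other polytope requires $\Omega(n)$. No smoothness is assumed. The proof also shows that for $d\ge3$, ellipsoids and simplices are the only convex bodies whose homothets satisfy a Kirchberger theorem.

**Keywords.** on-line learning, equivalence queries, homothets, Kirchberger's theorem

## 1. Introduction

This article asks for which shapes the position and the size of an object can be learned quickly from mistakes.

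We use the model of Angluin (1988). A target is chosen from a class $\mathcal C$ of subsets of a finite domain. The learner proposes hypotheses from $\mathcal C$, and each wrong hypothesis is answered by a point on which it differs from the target. The *learning complexity* $\mathrm{LC}(\mathcal C)$ is the worst-case number of such counterexamples for the best learner. Computation time is not counted.

Let $K\subseteq\mathbf R^d$ be a *convex body*, that is, a compact convex set with nonempty interior. Its *homothets* are the sets $c+rK$ with $c\in\mathbf R^d$ and ratio $r>0$. Over $X_n^d:=\{0,\ldots,n-1\}^d$ we consider

$$\mathrm{HOM}(K)_n:=\{K'\cap X_n^d\mid K'\text{ is a homothet of }K\}.$$

The body is fixed, and implied constants may depend on it.

Maass and Turán (1994) proved that balls and axis-parallel boxes have learning complexity $\Theta(\log n)$, while rotated rectangles need $\Omega(n)$ counterexamples. They left the case of squares open. One might guess from this that shapes are easy to learn as long as they cannot rotate. We show that this guess is right in the plane and almost always wrong in higher dimensions.

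- If $d=2$, or if $K$ is an ellipsoid or a simplex, then $\mathrm{LC}(\mathrm{HOM}(K)_n)=\Theta(\log n)$. The same bound holds for the discrete squares of Maass and Turán (section 2).
- For $d\ge3$, axis-parallel cubes have learning complexity $n^{d-2}$, up to a factor $O(\log n)$ (section 3).
- For $d\ge3$, every polytope other than a simplex requires $\Omega(n)$ counterexamples (section 5).
- For $d\ge3$, every convex body other than an ellipsoid or a simplex requires $\Omega(\sqrt n)$ counterexamples (section 6).

The last statement is the main result. Its adversary strategy is developed in section 4, and section 7 lists open problems.

Our bounds pass through a combinatorial parameter. A *sample* $(P,N)$ consists of finitely many positive and negative examples. It is *realized* by a set that contains $P$ and misses $N$. The *Kirchberger number* $\kappa(\mathcal C)$ is the least $k$ such that every sample that is not realizable in $\mathcal C$ has a nonrealizable subsample of at most $k$ examples. For halfspaces it is $d+2$ (Kirchberger, 1903). In learning theory it is called the strong consistency dimension (Balcázar, Castro, Guijarro, & Simon, 2002) or the dual Helly number (see Hanneke, Livni, & Moran, 2021).

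The closest earlier work is that of Lángi and Naszódi (2008). They proved Kirchberger theorems for the homothets of planar convex sets and of certain polyhedral sets, and gave examples of families with large or infinite Kirchberger number. Naszódi and Taschuk (2010) showed that the homothets of a planar convex body have VC-dimension at most 3, and constructed a body in $\mathbf R^3$ for which it is infinite. Our upper bounds for homothets combine known facts of this kind. The new contribution is the converse, which covers every body.

Ellipsoids and simplices both have classical characterizations by intersections of homothets (see Soltan, 2015; Rogers & Shephard, 1957). Recently Shelley and Tartakovsky (2026) singled out ellipsoids by a property of unions of translates, using the Maschke–Pick–Berwald theorem on smooth surfaces. We do not use these results. Our argument has to cope with corners, flat pieces, and curvature that is concentrated on a null set.

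## 2. Learning of planar shapes, ellipsoids, and simplices

The following bounds are essentially those of Balcázar et al. (2002).

**Lemma 1.** For every class over a finite domain, $\kappa(\mathcal C)-1\le\mathrm{LC}(\mathcal C)\le(\kappa(\mathcal C)+1)\ln|\mathcal C|$.

**Proof.** Write $\kappa=\kappa(\mathcal C)$. For the lower bound, the adversary answers from a nonrealizable sample in which any $\kappa-1$ examples are realizable.

For the upper bound, collect all examples that agree with more than a fraction $\kappa/(\kappa+1)$ of the remaining targets. Any $\kappa$ of them are realizable, so one hypothesis realizes them all. A counterexample to it leaves at most a fraction $\kappa/(\kappa+1)$ of the targets. □

**Theorem 1.** If $K$ is a planar convex body, an ellipsoid, or a simplex, then its homothets have finite Kirchberger number, and $\mathrm{LC}(\mathrm{HOM}(K)_n)=\Theta(\log n)$.

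**Proof.** Concentric homothets give a chain of $\Omega(n)$ concepts, and a chain of length $\ell$ forces $\Omega(\log\ell)$ counterexamples (Maass & Turán, 1992). By lemma 1, it remains to show that $\kappa$ is finite and that there are polynomially many concepts.

In suitable affine coordinates, the homothets of an ellipsoid are given by $|x|^2\le a\cdot x+b$. Each example is a linear constraint on $(a,b)\in\mathbf R^{d+1}$. Hence there are polynomially many concepts, and $\kappa\le d+2$ by Helly's theorem.

For a simplex, every finite $P\ne\emptyset$ lies in a smallest homothet (possibly a point), which is determined by at most $d+1$ points of $P$. This gives the same two conclusions.

In the plane there are $O(n^6)$ concepts, by Sauer's lemma and the bound on the VC-dimension quoted above. The planar Kirchberger theorem goes back to Lángi and Naszódi (2008). We include a short proof without optimizing the constant.

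**Claim.** The homothets of a planar convex body $K$ have $\kappa\le5$.

**Proof of the claim.** Suppose that any five examples of $(P,N)$ are realizable. We may assume that $0\in P$. Enlarge the finitely many witnesses slightly, so that their positive examples are interior points. Obtain $P'$ by replacing each point of $P$ with a small closed disc. Obtain $N'$ by adding to $N$ a circle that surrounds all witnesses.

Let $L\supseteq K$ be smooth, strictly convex, and sufficiently close to $K$. Any five examples of $(P',N')$ are then realized *strictly* by a homothet of $L$, meaning that the positive ones are interior points. It suffices to realize $(P',N')$ by some $c+rL$. Indeed, the circle bounds $r$, so $c+rK$ then realizes $(P,N)$.

The set of $\lambda\in(0,1]$ for which $(\lambda P',N')$ is strictly realizable is open and contains all small $\lambda$. We show that it is closed. At a limit point $\lambda$, some homothet $L_0$ contains $\lambda P'$ and has no interior point in $N'$. Put $A=\lambda P'\cap\partial L_0$ and $B=N'\cap\partial L_0$. If $A$ or $B$ is empty, shrink or enlarge $L_0$ slightly.

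Otherwise, note that a convex set containing $0$ and $p$ in its interior also contains $\lambda p$ there. So any two points of $A$ together with any two of $B$ are strictly realizable. The boundaries of distinct homothets of $L$ meet in at most two points. Hence $A$ and $B$ are disjoint and contain no four alternating points, and so they lie in disjoint closed arcs.

Take two boundary points that separate these arcs, and let $z$ be the intersection of their tangents. Homotheties with center $z$ (translations, if the tangents are parallel) move one arc outward and the other inward, both with nonzero normal velocity. A small motion in the appropriate direction realizes $(\lambda P',N')$ strictly. □ □

Let $\mathrm{SQUARES}_n$ consist of $\emptyset$ and the sets $\{i_1,\ldots,j_1\}\times\{i_2,\ldots,j_2\}\subseteq\{1,\ldots,n\}^2$ with $j_1-i_1=j_2-i_2$. The second open problem of Maass and Turán (1994) concerns this class, for which they report an upper bound $O(\log^3n)$ due to Beals.

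**Corollary 1.** $\mathrm{LC}(\mathrm{SQUARES}_n)=\Theta(\log n)$.

**Proof.** It suffices to show $\kappa\le5$. Suppose that any five examples of $(P,N)$ are realizable. We may assume $|P|\ge2$. Add to $N$ the points of $\{0,\ldots,n+1\}^2$ outside the domain.

Replace each $q\in N$ by the nine points $q+\{0,\pm(1-\eta)\}^2$. Any five of the new examples are realized by a real square, so by the claim all of them are. The realizing square has side at least 1. Letting $\eta\to0$ gives a square $[a_1,b_1]\times[a_2,b_2]\supseteq P$ that misses $q+(-1,1)^2$ for all $q\in N$.

The four numbers can be rounded up or down so that $b_1-a_1-b_2+a_2=0$ remains true. Rounding preserves weak inequalities with integers, so the rounded square realizes $(P,N)$. □

## 3. The difficulty of learning cubes

The cube shows the obstruction in its simplest form. Two positive examples bound its size from below but leave it free to slide.

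**Theorem 2.** For $d\ge3$ and $K=[0,1]^d$, the learning complexity of $\mathrm{HOM}(K)_n$ is $\Omega(n^{d-2})$ and $O(n^{d-2}\log n)$.

**Proof.** There are polynomially many concepts, so it suffices to show $\kappa=\Theta(n^{d-2})$. Shift the grid so that it contains $\{-r,\ldots,r\}^d$, where $r=\lfloor(n-1)/2\rfloor$. Put $m=\lfloor(d-1)(r-1)/2\rfloor$ and

$$P=\{0,(0,\ldots,0,r)\},\qquad N=\{\pm(x,0)\mid x\in\{0,\ldots,r\}^{d-1},\ \textstyle\sum x_i=m\}.$$

A cube containing $P$ contains $\prod_{i<d}[-b_i,a_i]\times[0,r]$ for some integers $a_i,b_i\ge0$ with $a_i+b_i=r-1$. One of $\sum a_i$ and $\sum b_i$ is at least $m$, so the cube meets $N$.

On the other hand, $\Omega(n^{d-2})$ choices of such integers have $\sum a_i=m$. The corresponding cubes $\prod[-b_i-\frac12,a_i+\frac12]\times[0,r]$ contain $P$, and each point of $N$ lies in at most $d-1$ of them. Thus $\kappa=\Omega(n^{d-2})$.

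Conversely, let $(P,N)$ be a minimal nonrealizable sample with more than two examples. Only the bounding box of $P$ matters, so $|P|\le2d$. Suppose its longest side has length $s$ and lies along the last axis. Every cube containing $P$ contains one of side $s$ that contains $P$, and these all have the same projection to the last axis.

By minimality, each $q\in N$ is the only point of $N$ in one such cube. Hence at most two points of $N$ agree in the coordinates $2,\ldots,d-1$, and $|N|\le2n^{d-2}$. □

## 4. An adversary strategy for sliding homothets

From now on $d\ge3$ and $0\in\operatorname{int}K$. For standard facts on convex sets we refer to Schneider (2014).

A *sliding family of order $k$* consists of a finite set $P$ with $|P|\ge2$, a set $G\subseteq\mathbf R$ of positive measure, and homothets $K_t$ for $t\in G$. The $K_t$ must have bounded union and contain $P$ and a common ball. In addition we require, for some $\gamma>0$:

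> (S) For every homothet $K'\supseteq P$ there are $x\in K'$ and $s\in\mathbf R$ such that $\operatorname{dist}(x,K_t)\ge\gamma|s-t|^k$ for all $t\in G$.

Such a family lets the adversary imitate the class of singletons, as in the lower bounds of Maass and Turán (1994).

**Lemma 2.** If $K$ has a sliding family of order $k$, then $\kappa(\mathrm{HOM}(K)_n)=\Omega(n^{1/k})$.

**Proof.** Let $U=\bigcup K_t$. Choose $R$ so that no homothet of ratio $R$ is contained in the 1-neighborhood of $U$. Scale and shift the grid so that it has mesh $\varepsilon=\Theta(1/n)$ and fills a fixed cube containing all homothets of ratio at most $R$ that meet $U$.

Replace each $p\in P$ by a grid point within $O(\varepsilon)$ of $p$ in the convex hull of $p$ and the common ball. The resulting set $\tilde P$ lies in every $K_t$. Let $N$ consist of the grid points $q$ for which $\{t\in G\mid q\in K_t\}$ lies in an interval of length $C\varepsilon^{1/k}$, where $C$ is a large constant. Every subsample of $(\tilde P,N)$ with fewer than $\operatorname{meas}(G)/(C\varepsilon^{1/k})$ examples is realized by some $K_t$.

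It remains to show that every homothet $K'\supseteq\tilde P$ meets $N$. If its ratio is at least $R$, shrink it to ratio $R$ about a point of $\tilde P$. It then contains a grid point outside $U$.

Otherwise its ratio lies between two positive constants, and increasing the ratio by $O(\varepsilon)$ gives a homothet containing $P$. Let $x$ be the point that (S) provides for that homothet. Then $K'$ contains a grid point within $O(\varepsilon)$ of $x$, and this grid point lies in $N$. □

We describe $K$ by its gauge $g(x)=\min\{r\ge0\mid x\in rK\}$ and its support function $h(\nu)=\max_{x\in K}\nu\cdot x$. The polar body is $K^\circ=\{h\le1\}$. For $\theta=(c,r)\in\mathbf R^{d+1}$ write $\theta[y]=c+ry$, and $K_\theta=c+rK$ if $r>0$. Put $\theta_0=(0,1)$ and

$$\varphi(\nu)=(\nu,h(\nu)),\qquad\text{so that}\qquad\varphi(\nu)\cdot\theta=\max_{x\in K_\theta}\nu\cdot x.$$

The vectors $\varphi(\nu)$ form the boundary of the convex cone $\Gamma$ generated by $K^\circ\times\{1\}$. Every proper face of $\Gamma$ lies in a face $\Gamma_y=\{\varphi(\nu)\mid\nu\cdot y=h(\nu)\}$ with $y\in\partial K$. Where $g$ is differentiable we put $\psi(p)=(\nabla g(p),1)$. This vector spans an extreme ray of $\Gamma$.

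Call $y$ *regular* for a convex function $f$ if there are a $C^2$ function $\tilde f$ and a bounded measurable set $E\ni y$, of density 1 at $y$, such that

$$f(z')-\tilde f(z')=o(|z'-z|^2)\quad\text{as }z'\to z,\text{ uniformly in }z\in E.\tag{1}$$

We then write $D^2f(y)$ for $D^2\tilde f(y)$. Comparison with difference quotients shows that every subgradient of $f$ at $z'$ equals

$$\nabla\tilde f(z')+o(|z'-z|).\tag{2}$$

Almost every point is regular. Indeed, $f$ agrees with a $C^2$ function outside a set of arbitrarily small measure, by a theorem of Alberti, Imomkulov, and Evans and Gangbo. It also has a second-order Taylor expansion almost everywhere, by Alexandrov's theorem (for both, see Azagra & Hajłasz, 2021). The two expansions agree at density points of the coincidence set, and Egorov's theorem gives uniformity. By homogeneity, almost all points of $\partial K$ are regular for $g$, and almost all points of $\partial K^\circ$ are regular for $h$.

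The next lemma moves $K$ in such a way that finitely many contacts are regular at a set of times of positive measure.

**Lemma 3.** Let $p_1,\ldots,p_j\in\partial K$ be regular for $g$, with data $\tilde g_i,E_i$, and let the vectors $\psi_i=\psi(p_i)$ be linearly independent. Let $v=(a,b)$ and $\alpha$ in $\mathbf R^{d+1}$ satisfy

$$\psi_i\cdot v=0,\qquad\psi_i\cdot\alpha=D^2g(p_i)[a,a].$$

Let $\nu_1,\ldots,\nu_m\in\partial K^\circ$ ($m\ge0$) be regular for $h$, with data $\tilde h_l,E'_l$. Assume that $\varphi(\nu_l)\cdot v=0$, that $\varphi(\nu_l)\notin\operatorname{span}\{\psi_i\}$, and that $v[\nabla h(\nu_l)]\ne0$.

Then there is an open interval $I\ni0$ with the following property. For every small $\eta>0$ there are points $p'_i$, a $C^2$ curve $\theta(t)=(c(t),r(t))$ and $C^1$ curves $\nu_l(t)$ on $I$, and a set $G\subseteq(-\eta,\eta)$ of positive measure, such that

a) $\tilde g_i(p'_i-c(t))=r(t)$ and $(\nu_l(t),\tilde h_l(\nu_l(t)))\cdot\dot\theta(t)=0$ for $t\in I$;

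b) $p'_i-c(t)\in E_i$ and $\nu_l(t)\in E'_l$ for $t\in G$;

c) the derivatives $\dot\nu_l$ are bounded independently of $\eta$, and $(p'_i,\theta(t),\dot\theta(t),\ddot\theta(t),\nu_l(t))\to(p_i,\theta_0,v,\alpha,\nu_l)$ as $\eta,t\to0$.

**Proof.** Let $W$ be the orthogonal complement of the $\psi_i$. Take as parameters $p'_i$ near $p_i$, $w_0\in W$ near $0$, and $w_1\in W$ near $v$. Put

$$\theta(t)=\theta_0+w_0+tw_1+\tfrac12t^2\alpha+\omega,\qquad\omega\in W^\perp.$$

At the base point, the gradient of $\tilde g_i(p'_i-c)-r$ with respect to $\theta$ is $-\psi_i$. So the first equations in a) determine $\omega$ as a $C^2$ function of $t$ and the parameters. Differentiating them twice at the base parameters gives $\dot\theta(0)=v$ and $\ddot\theta(0)=\alpha$.

The second equation in a) has gradient $u_l:=v[\nabla h(\nu_l)]\ne0$ with respect to $\nu$. With further small parameters $\xi_l\perp u_l$, it has a $C^1$ solution of the form $\nu_l(t)=\nu_l+\xi_l+\tau_lu_l$. This gives a) and c) for all parameters within $\eta$ of their base values.

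Regard $p'_i-c(t)$ and $\nu_l(t)$ as functions of $t$ and all parameters. Each is a submersion to $\mathbf R^d$ at the base point. For the first, tangential variations of $p'_i$ yield the tangent hyperplane at $p_i$, and scaling all $p'_k$ together with $r$ yields the direction $p_i$. For the second, $\xi_l$ yields $u_l^\perp$, and a variation of $w_1$ that is not orthogonal to $\varphi(\nu_l)$ yields $u_l$.

The preimage of a set of density 1 under a $C^1$ submersion has density 1. Thus b) holds on a set of density 1 at the base point, and Fubini's theorem provides the parameters and the set $G$. □

For $v=(a,b)$, and for regular $p\in\partial K$ and $\nu\in\partial K^\circ$, define

$$A_p(v)=D^2g(p)[a,a],\qquad B_\nu(v)=\sup_{\delta\in\mathbf R^d}\big(2\,\delta\cdot v[\nabla h(\nu)]-D^2h(\nu)[\delta,\delta]\big)\in[0,\infty].$$

Both measure the curvature of $\partial K$ in the direction of motion. The first does so at a typical point, and the second at a typical normal.

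**Lemma 4.** Let $v\ne0$ be such that $v^\perp$ meets $\operatorname{int}\Gamma$. Let $p_1,\ldots,p_j\in\partial K$ and $\nu_1,\ldots,\nu_m\in\partial K^\circ$ be regular, with $j+m=d+1$. Assume that the vectors $\psi_i=\psi(p_i)$ and $\varphi_l=\varphi(\nu_l)$ lie in $v^\perp$, and that any $d$ of them are linearly independent. If

$$\sum\lambda_i\psi_i=\sum\mu_l\varphi_l\qquad\text{and}\qquad\sum\lambda_iA_{p_i}(v)<\sum\mu_lB_{\nu_l}(v)\tag{3}$$

with positive coefficients, then $K$ has a sliding family of order 2.

**Proof.** A positive combination of $d$ independent vectors of $\Gamma\cap v^\perp$ lies in $\operatorname{int}\Gamma$. Hence $j,m\ge2$, and no $\varphi_l$ lies in the span of the $\psi_i$. Put $x_l=\nabla h(\nu_l)$. We have $v[x_l]\ne0$, since otherwise $v$ would be a multiple of $(-x_l,1)$, which is nonnegative on $\Gamma$.

The relation in (3) is the only one among our $d+1$ vectors. We can therefore choose $\alpha$ with $\psi_i\cdot\alpha=A_{p_i}(v)$ and $\varphi_l\cdot\alpha<B_{\nu_l}(v)$ for all $i,l$. Fix vectors $\delta_l$ and $\gamma>0$ with

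$$2\,\delta_l\cdot v[x_l]-D^2h(\nu_l)[\delta_l,\delta_l]-\varphi_l\cdot\alpha\ge4\gamma.\tag{4}$$

If $\psi_i\cdot e\ge0\ge\varphi_l\cdot e$ for all $i,l$, then the relation forces $e\in\mathbf Rv$. So, after decreasing $\gamma$,

$$\max_{i,l}\{-\psi_i\cdot e,\ \varphi_l\cdot e\}\ge\gamma|e|\qquad\text{for all }e\perp v.\tag{5}$$

Apply lemma 3, and put $P=\{p'_i\}$ and $K_t=K_{\theta(t)}$. By a) and b), $P\subseteq K_t$ for $t\in G$. We verify (S) for $K_{\theta'}\supseteq P$, where $\theta'=(c',r')$.

Assume first that $|\theta'-\theta_0|\le\rho$ and $\eta\le\rho$. The $o$-terms below refer to $\rho\to0$ and are uniform in $\eta$, $\theta'$, and $t\in G$. Choose $s$ near 0 so that $e:=\theta'-\theta(s)$ is orthogonal to $v$. For $t\in G$ put $\Delta=s-t$. Then

$$\theta'-\theta(t)=e+\Delta\dot\theta(s)-\tfrac12\Delta^2\alpha+o(\Delta^2).\tag{6}$$

Using (1) at the point $p'_i-c(t)\in E_i$, and then a) at time $s$, we get

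$$0\ge g(p'_i-c')-r'=-\psi_i\cdot e+o(|e|+\Delta^2).$$

Choose $l$ to maximize $\varphi_l\cdot e$. By (5), either $\varphi_l\cdot e\ge\gamma|e|$ or $|e|=o(\Delta^2)$. In both cases

$$\varphi_l\cdot e\ge\gamma|e|-o(\Delta^2).\tag{7}$$

Let $\nu=\nu_l(s)$, choose $y\in K$ with $\nu\cdot y=h(\nu)$, and put $x=\theta'[y]\in K_{\theta'}$. Note that $x$ does not depend on $t$. We separate $x$ from $K_t$ in the direction $\nu'=\nu+\Delta\delta_l$:

$$\begin{aligned}|\nu'|\operatorname{dist}(x,K_t)&\ge\nu'\cdot x-\varphi(\nu')\cdot\theta(t)\\&=\varphi(\nu)\cdot(\theta'-\theta(t))+\Delta\,\delta_l\cdot(\theta'-\theta(t))[y]-r(t)\big(h(\nu')-h(\nu)-\Delta\,\delta_l\cdot y\big).\end{aligned}$$

Both $\nu$ and $\nu'$ lie within $O(|\Delta|)$ of $\nu_l(t)\in E'_l$. By (1) and (2), we have $h=\tilde h_l+o(\Delta^2)$ at these points, and $y=\nabla\tilde h_l(\nu)+o(|\Delta|)$. In particular, $\varphi(\nu)\cdot\dot\theta(s)=o(\Delta^2)$ by a). With (6), the three terms above are therefore, up to errors $o(|e|+\Delta^2)$,

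$$\varphi_l\cdot e-\tfrac12\Delta^2\varphi_l\cdot\alpha,\qquad\Delta^2\,\delta_l\cdot v[x_l],\qquad-\tfrac12\Delta^2D^2h(\nu_l)[\delta_l,\delta_l].$$

By (4) and (7), the total is at least $\gamma\Delta^2$ when $\rho$ is small. Fix such a $\rho$.

Now let $|\theta'-\theta_0|>\rho$. There is a $\gamma'>0$ such that, for all small $\eta$, each such $K_{\theta'}\supseteq P$ has a point at distance at least $\gamma'$ from $K$. Otherwise compactness would give $\theta'\ne\theta_0$ with $\{p_i\}\subseteq K_{\theta'}\subseteq K$. The vector $\theta'-\theta_0$ would be nonnegative on the $\psi_i$ and nonpositive on $\Gamma$. It would thus be a nonzero multiple of $v$, although $v$ takes both signs on $\Gamma$.

For small $\eta$, all $K_t$ lie within $\gamma'/2$ of $K$. So (S) holds in this case too, with $s=0$. □

## 5. The difficulty of learning polytopes

We begin with a lemma on arbitrary bodies, which explains the role of the simplex.

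Let $\mathcal F$ be the set of faces that can be reached from $\Gamma$ through a chain of faces whose dimension drops by one at each step. A convex set has only countably many faces of codimension one, so $\mathcal F$ is countable. For $F\in\mathcal F$ let $E_F=\{y\mid\psi(y)\text{ exists and lies in }F\}$.

Call $p\in\partial K$ *typical* if it is regular for $g$ and is a density point of each $E_F$ that contains it. Almost all boundary points are typical. Put

$$\Psi=\{\psi(p)\mid p\text{ is typical}\}.$$

Since typical points are dense, $K^\circ\times\{1\}$ is the closed convex hull of $\Psi$. Consequently $\Psi$ spans $\mathbf R^{d+1}$, and its closure meets every extreme ray of $\Gamma$.

A *clamp* is a set of $d-1$ linearly independent vectors from $\Psi$ that lie in no common proper face of $\Gamma$. The last condition says that their sum lies in $\operatorname{int}\Gamma$.

We will use the following observation twice. Suppose that $\chi\pm u\in\Gamma_y$ and $\chi\cdot(\theta'-\theta)\ge0$. Testing with the two normals that belong to $\chi\pm u$ gives

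$$(|\chi|+|u|)\operatorname{dist}(\theta'[y],K_\theta)\ge|u\cdot(\theta'-\theta)|.\tag{8}$$

**Lemma 5.** If $K$ is not a simplex, then it has a clamp or a sliding family of order 1.

**Proof.** The set $\Psi$ has at least $d+2$ elements, so it contains a minimal dependent set of at most $d+2$ vectors. Write their relation as an equality of two positive combinations. The vectors span distinct extreme rays, so each side has at least two terms. Let $\psi_i=\psi(p_i)$, $i\le j$, be those on the shorter side. Then

$$2\le j\le\lfloor(d+2)/2\rfloor\le d-1.$$

The smallest face $F$ containing them also contains the other side. Hence $\dim F\ge j+1$.

As long as the current face is proper, add a vector of $\Psi$ outside it and pass to the smallest face containing all chosen vectors. The vectors stay independent, and $\Gamma$ is reached after at most $d-j$ steps. If there are fewer steps, the chosen vectors extend to a clamp. Otherwise $F$ is proper and each step raised the dimension by exactly one, so $F\in\mathcal F$.

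In that case choose $y$ with $F\subseteq\Gamma_y$, and a nonzero $v\in\operatorname{span}F$ orthogonal to $\psi_1,\ldots,\psi_j$. Apply lemma 3 with $m=0$, any admissible $\alpha$, and $E_i\cap E_F$ in place of $E_i$.

For $t\in G$, the vector $\chi_t=\sum\psi(p'_i-c(t))$ lies in $F$. It is close to $\sum\psi_i$, which is in the relative interior of $F$. Thus $\chi_t\pm\gamma v\in F$ for a fixed $\gamma>0$ and small $\eta$.

The summands of $\chi_t$ belong to hyperplanes that support $K_{\theta(t)}$ at the $p'_i$. So if $K_{\theta'}$ contains all $p'_i$, then $\chi_t\cdot(\theta'-\theta(t))\ge0$. By (8), the distance from $\theta'[y]$ to $K_{\theta(t)}$ is $\Omega(|v\cdot\theta'-v\cdot\theta(t)|)$.

The derivative of $v\cdot\theta(t)$ is close to $|v|^2$. Therefore (S) holds with $k=1$ for the $s\in[-\eta,\eta]$ that makes $v\cdot\theta(s)$ closest to $v\cdot\theta'$. □

The sum of a clamp has the form $\chi=(d-1)(\nu^*,1)$ with $\nu^*\in\operatorname{int}K^\circ$. For $\nu\in\partial K^\circ$, let $\bar\nu$ be the other end of the chord of $K^\circ$ through $\nu$ and $\nu^*$. Then

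$$\chi=\mu\,\varphi(\nu)+\bar\mu\,\varphi(\bar\nu),\tag{9}$$

where $\mu$ and $\bar\mu$ are bounded below by a positive constant. The map $\nu\mapsto\bar\nu$ is a Lipschitz involution, so it preserves null sets.

**Theorem 3.** If $d\ge3$ and $K$ is a polytope other than a simplex, then $\mathrm{LC}(\mathrm{HOM}(K)_n)=\Omega(n)$.

**Proof.** By lemmas 1, 2, and 5, it suffices to turn a clamp $\{\psi(p_i)\}$ into a sliding family of order 1. Choose $\nu$ so that $\varphi(\nu)$ is outside the span of the clamp, and so that $\varphi(\nu)$ and $\varphi(\bar\nu)$ are in the relative interiors of facets of $\Gamma$. Let $v\ne0$ be orthogonal to the clamp and to $\varphi(\nu)$. By (9) it is also orthogonal to $\varphi(\bar\nu)$.

The $p_i$ are in the relative interiors of facets of $K$. So $K_t:=K_{\theta_0+tv}$ contains $P=\{p_i\}$ for small $|t|$.

If $K_{\theta'}\supseteq P$, then $\chi\cdot(\theta'-\theta_0)\ge0$. By (9) and symmetry, we may assume that $\varphi(\nu)\cdot(\theta'-\theta_0-tv)\ge0$ for all $t$. Let $\Gamma_y$ be the facet containing $\varphi(\nu)$. Its span differs from $v^\perp$, which contains the interior point $\chi$. So there is a fixed $u$ with $\varphi(\nu)\pm u\in\Gamma_y$ and $u\cdot v\ne0$. Now (8) gives (S) with $k=1$. □

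## 6. The complexity of learning an arbitrary convex body

**Theorem 4.** Let $d\ge3$, and let $K\subseteq\mathbf R^d$ be a convex body that is neither an ellipsoid nor a simplex. Then both $\kappa(\mathrm{HOM}(K)_n)$ and $\mathrm{LC}(\mathrm{HOM}(K)_n)$ are $\Omega(\sqrt n)$.

**Proof.** By lemmas 1, 2, and 5, it suffices to prove that a body $K$ with a clamp and with no sliding family of order 2 is an ellipsoid.

For such a body, the inequality in (3) always fails. We first use this to bound the curvature, which rules out corners. The two sides of (3) can then be exchanged, so that equality holds. This equality will force $\partial K$ to be a quadric.

For regular $\nu$ write $x_\nu=\nabla h(\nu)$. For a clamp $T$, let $\pi_T$ be the orthogonal projection onto the two-dimensional space $T^\perp$.

**Claim 1.** For every clamp $T$ there is a $C$ such that, for almost all $\nu\in\partial K^\circ$ and all $\delta\in\mathbf R^d$,

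$$\det\big(\pi_T\varphi(\nu),\ \pi_T(\delta,\delta\cdot x_\nu)\big)^2\le C\,D^2h(\nu)[\delta,\delta].$$

**Proof of claim 1.** We may assume that $\nu$ and $\bar\nu$ are regular and that $\pi_T\varphi(\nu)\ne0$. Rotate this vector by a right angle in $T^\perp$ to obtain $v$. Lemma 4 applies to the relation (9) and gives $\mu B_\nu(v)\le\sum A_{p_i}(v)$. Hence $B_\nu(v)\le C$.

Scaling $\delta$ in the definition of $B_\nu$ yields $(\delta\cdot v[x_\nu])^2\le C\,D^2h(\nu)[\delta,\delta]$. Finally, $\delta\cdot v[x_\nu]=(\delta,\delta\cdot x_\nu)\cdot v$ is the determinant, up to sign. □

**Claim 2.** For every clamp $T$, the projection $\pi_T$ maps each proper face of $\Gamma$ into a line.

**Proof of claim 2.** Suppose that $\varphi(\nu_0)$ and $\varphi(\nu_1)$ lie in a proper face and have independent images. Then $h$ is affine on $[\nu_0,\nu_1]$. Put $\delta=\nu_1-\nu_0$.

As a regular $\nu$ tends to the midpoint of this segment, $\delta\cdot x_\nu$ tends to $h(\nu_1)-h(\nu_0)$. So the determinant in claim 1 has a nonzero limit. By claim 1 and homogeneity, $D^2h[\delta,\delta]\ge\gamma>0$ almost everywhere near the midpoint.

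Thus $h$ is uniformly strongly convex on almost every nearby short segment parallel to $\delta$. By continuity this holds on the segment through the midpoint too, a contradiction. □

**Claim 3.** Every proper face of $\Gamma$ has dimension at most one. Thus $K$ has a unique tangent hyperplane at each boundary point, and $K^\circ$ is strictly convex.

**Proof of claim 3.** Fix a clamp $T$. Every fiber of $\pi_T$ meets $\operatorname{int}\Gamma$, and hence $\partial\Gamma$. A point of $\partial\Gamma$ is a sum of extreme vectors of one proper face. So by claim 2, every line through 0 in $T^\perp$ is spanned by the image of an extreme ray. Consequently $\Psi$ has an infinite subset $\Psi_0$ with pairwise independent images. By claim 2, no two members of $\Psi_0$ share a proper face.

Suppose that two vectors of a proper face span a two-dimensional space $L$. Then *any two vectors of $\Psi$ that share no proper face are dependent modulo $L$*. Otherwise they would extend within $\Psi$ to a basis modulo $L$. That basis would be a clamp whose projection is injective on $L$, contrary to claim 2.

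Any three vectors of $\Psi$ are independent, since they span distinct extreme rays. It follows that $U:=\operatorname{span}\Psi_0$ has dimension three and contains $L$. As $L$ was arbitrary, $U$ contains every proper face of dimension at least two.

Since $d+1>3$, there is a $\psi\in\Psi\setminus U$. Take $\psi'\in\Psi_0\setminus L$. These two vectors share no proper face and are independent modulo $L$, a contradiction. □

**Claim 4.** There is a $\gamma>0$ such that almost every $\nu\in\partial K^\circ$ is regular and satisfies

a) $D^2h(\nu)[\delta,\delta]\ge\gamma|\delta|^2$ for all $\delta\perp\nu$;

b) $x_\nu$ is regular for $g$, and $A_{x_\nu}(v)=B_\nu(v)\le|v[x_\nu]|^2/\gamma$ for all $v\perp\varphi(\nu)$.

Moreover, if $Z\subseteq\mathbf R^d$ has $(d-1)$-dimensional measure zero, then $x_\nu\notin Z$ for almost all $\nu$.

**Proof of claim 4.** Choose a basis of $\mathbf R^{d+1}$ from $\Psi$. By claim 3, any $d-1$ of its members form a clamp. Up to fixed nonzero factors, the corresponding determinants in claim 1 are the coordinates of $\varphi(\nu)\wedge(\delta,\delta\cdot x_\nu)$. For $\delta\perp\nu$ this bivector has norm at least $|\nu||\delta|$. This proves a).

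At a point where a) holds, $\nabla\tilde h$ followed by the projection onto $\nu^\perp$ is a submersion. It maps any set of density 1 at $\nu$ onto a set of positive measure. This proves the statement about $Z$. In particular, $x=x_\nu$ is regular for almost all $\nu$.

Let $w=v[x]$, so that $w\perp\nu$, and put $\delta=D^2g(x)w$. Since $D^2g(x)x=0$, we have $A_x(v)=\delta\cdot w$. By (2), $\nabla g(x+tw)=\nu+t\delta+o(t)$. At this point $h$ has the subgradient

$$(x+tw)/g(x+tw)=x+tw+o(t).$$

Using (2) again, we get $D^2h(\nu)\delta=w$. So the supremum defining $B_\nu(v)$ is attained at $\delta$ and equals $\delta\cdot w$. The upper bound follows from a) and $D^2h(\nu)\nu=0$. □

Call $\nu$ *good* if it satisfies a) and b). For good $\nu$ and $\nu\cdot z=1$, put

$$A(\nu,z)=D^2g(x_\nu)[z-x_\nu,z-x_\nu].$$

The last proof shows that this is positive for $z\ne x_\nu$.

**Claim 5.** There is a polynomial map $Y:\mathbf R^d\to\mathbf R^d$ of degree at most 3, whose cubic part at each $z$ is a multiple of $z$, such that for almost all $\nu\in\partial K^\circ$,

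$$\nu\cdot Y(z)=A(\nu,z)\qquad\text{whenever }\nu\cdot z=1.\tag{10}$$

**Proof of claim 5.** We use the fact that a set of $(d-1)$-dimensional measure zero meets almost every flat of codimension $k\in\{1,2\}$ in a set of $(d-1-k)$-dimensional measure zero (Federer, 1969, 2.10.25).

For $z\notin K$, the hyperplane $\{\nu\mid\nu\cdot z=1\}$ meets $\operatorname{int}K^\circ$. Let $\Sigma_z$ be its intersection with $\partial K^\circ$. For almost every $z$, almost all points of $\Sigma_z$ are good. Fix such a $z$.

Take $d+1$ good points of $\Sigma_z$, any $d$ of them linearly independent. Their linear relation also holds for the vectors $\varphi(\nu)=(\nu,\nu\cdot z)$. Apply lemma 4 with $v=(-z,1)$ twice, exchanging the two sides of the relation. By claim 4b), the numbers $A(\nu,z)$ satisfy the same relation.

Hence there is a vector $Y(z)$ with $\nu\cdot Y(z)=A(\nu,z)$ for all good $\nu\in\Sigma_z$. To see this, define $Y(z)$ on a basis of good points. The equation extends to the good points in general position with this basis. By strict convexity these are almost all points of $\Sigma_z$, and a second basis chosen among them reaches any remaining good point.

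We have $Y(z)=(\int_{\Sigma_z}\nu\nu^{\mathsf T})^{-1}\int_{\Sigma_z}A(\nu,z)\,\nu$. So $Y$ is measurable, and by claim 4b) it is locally bounded outside $K$.

For almost every line $z+\mathbf Rw$ that misses $K$, the good $\nu$ with $\nu\cdot z=1$ and $\nu\cdot w=0$ span $w^\perp$. For each of them, $\nu\cdot Y$ agrees almost everywhere on the line with a quadratic polynomial. On any small ball outside $K$ we therefore have

$$w\wedge\partial_w^3Y=0\tag{11}$$

in the sense of distributions, for a set of $w$ of positive measure. The equation is polynomial in $w$, so it holds for all $w$.

For orthonormal $u,w$, it gives $(\partial_w+s\partial_u)^3(u\cdot Y-s\,w\cdot Y)=0$ for all real $s$. The coefficients of $1$ and $s$ yield

$$\partial_w^3(u\cdot Y)=0,\qquad\partial_w^3(w\cdot Y)=3\,\partial_w^2\partial_u(u\cdot Y).$$

Hence $\partial_w^4Y=0$ for all $w$. Since $\mathbf R^d\setminus K$ is connected, $Y$ agrees almost everywhere with one polynomial map of degree at most 3. We replace $Y$ by this map. By (11), its cubic part has the required form.

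So far we have excluded a null set $Z$ of points $z$. For almost every direction $u$, the set $Z$ meets the ray through $u$ in a null set. If $\nu\cdot u>0$, the hyperplane $\nu\cdot z=1$ meets this ray at $u/(\nu\cdot u)$. By the coarea formula and strict convexity, the function $\nu\mapsto\nu\cdot u$ on $\partial K^\circ$ pulls null sets back to null sets.

Fubini's theorem now shows that, for almost every $\nu$, equation (10) holds almost everywhere on the hyperplane. Both sides are polynomials, so it holds on the whole hyperplane. □

We can now complete the proof of theorem 4. The right side of (10) has a double zero at $x_\nu$. So for almost all $\nu$,

$$\nu\cdot Y(x_\nu)=0,\qquad\nu\cdot DY(x_\nu)w=0\quad\text{for all }w\perp\nu.$$

By homogeneity, the first equation holds almost everywhere in $\mathbf R^d$. It may be differentiated at a regular $\nu$, because $\nabla h=\nabla\tilde h$ on a set of density 1. This gives

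$$\delta\cdot Y(x_\nu)+\nu\cdot DY(x_\nu)D^2h(\nu)\delta=0\qquad\text{for all }\delta.$$

The second term vanishes, since $D^2h(\nu)\delta\perp\nu$. Therefore $Y(x_\nu)=0$ for almost all $\nu$.

By (10), $Y$ is not identically zero. Write $Y=QY'$, where the polynomial $Q$ is the greatest common divisor of the components of $Y$. Then $\deg Q\le2$. Otherwise $Y'$ would be constant, and the cubic part of $Y$ could not be a multiple of $z$ at every $z$.

The zero set of $Y'$ has dimension at most $d-2$. By the last part of claim 4, $Q(x_\nu)=0$ for almost all $\nu$. Differentiating this identity as before, and using claim 4a), we find that $\nabla Q(x_\nu)$ is a multiple of $\nu$.

The closure of these points $x_\nu$ contains all exposed points of $K$, and hence all extreme points. So at every extreme point, the restriction of $Q$ to the tangent hyperplane vanishes together with its gradient. Every boundary point is a convex combination of extreme points in one tangent hyperplane. The gradient of the restriction is affine, so it vanishes on their convex hull. Thus $Q=0$ on all of $\partial K$.

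Choose an interior point at which $Q\ne0$, say $Q<0$. On every line through it, $Q$ has a zero on each side. Hence the quadratic part of $Q$ is positive definite, and $K=\{Q\le0\}$ is an ellipsoid. □

**Corollary 2.** For a convex body $K\subseteq\mathbf R^d$ with $d\ge3$, the following are equivalent:

1. $\mathrm{LC}(\mathrm{HOM}(K)_n)=O(\log n)$.
2. $\mathrm{LC}(\mathrm{HOM}(K)_n)=o(\sqrt n)$.
3. The homothets of $K$ have finite Kirchberger number.
4. $K$ is an ellipsoid or a simplex.

**Proof.** Combine theorems 1 and 4, noting that the Kirchberger number of the homothets is at least $\kappa(\mathrm{HOM}(K)_n)$ for every $n$. □

## 7. Open problems

1. Can $\Omega(\sqrt n)$ in theorem 4 be replaced by $\Omega(n)$?
   (Theorem 3 shows this for polytopes. By theorem 2, no exponent larger than 1 is possible for $d=3$.)
2. Is the learning complexity of axis-parallel cubes $\Theta(n^{d-2})$ for $d\ge3$?
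3. Given a membership oracle for a planar body $K$, can the bound of theorem 1 be achieved with $\mathrm{poly}(\log n)$ computation steps?

## References

Angluin, D. (1988). Queries and concept learning. *Machine Learning*, *2*, 319–342.

Azagra, D., & Hajłasz, P. (2021). Lusin-type properties of convex functions and convex bodies. *Journal of Geometric Analysis*, *31*. arXiv:2011.10279.

Balcázar, J.L., Castro, J., Guijarro, D., & Simon, H.U. (2002). The consistency dimension and distribution-dependent learning from queries. *Theoretical Computer Science*, *288*, 197–215.

Federer, H. (1969). *Geometric measure theory.* New York: Springer.

Hanneke, S., Livni, R., & Moran, S. (2021). Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. *Proceedings of the 34th Conference on Learning Theory* (pp. 2289–2314).

Kirchberger, P. (1903). Über Tchebychefsche Annäherungsmethoden. *Mathematische Annalen*, *57*, 509–540.

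Lángi, Z., & Naszódi, M. (2008). Kirchberger-type theorems for separation by convex domains. *Periodica Mathematica Hungarica*, *57*, 185–196.

Maass, W., & Turán, Gy. (1992). Lower bound methods and separation results for on-line learning models. *Machine Learning*, *9*, 107–145.

Maass, W., & Turán, Gy. (1994). Algorithms and lower bounds for on-line learning of geometrical concepts. *Machine Learning*, *14*, 251–269.

Naszódi, M., & Taschuk, S. (2010). On the transversal number and VC-dimension of families of positive homothets of a convex body. *Discrete Mathematics*, *310*, 77–82.

Rogers, C.A., & Shephard, G.C. (1957). The difference body of a convex body. *Archiv der Mathematik*, *8*, 220–233.

Schneider, R. (2014). *Convex bodies: The Brunn–Minkowski theory* (2nd ed.). Cambridge: Cambridge University Press.

Shelley, A., & Tartakovsky, D. (2026). Union of translates of a convex body. arXiv:2610.25841.

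Soltan, V. (2015). Convex hypersurfaces with hyperplanar intersections of their homothetic copies. *Journal of Convex Analysis*, *22*, 145–159.
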